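# On asymptotic well behaved ridge sums and sharp growth thresholds for global error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

G. Li proved that separable convex functions and convex polynomials are asymptotic well behaved (AWB). We study how far these results extend to convex functions of the form $p(x)+\sum_{j=1}^n g_j(\langle a_j,x\rangle)$, where $p$ is a polynomial, the $a_j$ are pairwise nonparallel, and the $g_j:\mathbb R\to\mathbb R$ are continuous but possibly nonconvex. Such a function is AWB if, at each of $\pm\infty$, every $g_j$ equals a polynomial up to $O(|t|)$. If the function is bounded below, a remainder $o(|t|\log|t|)$ is allowed. The function is also AWB if every $g_j$ is $o(t^2)$. Examples with five ridge functions in the plane show that all three rates are sharp. As an application, for $q\ge1$ and in dimension at least two, all convex linear combinations of truncated powers $[\langle a,x\rangle+b]_+^q$ have a Lipschitz type global error bound under the Slater condition if and only if $q\le2$ or $q$ is an integer.

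## 1 Introduction

Let $F$ be a proper lower semicontinuous convex function on $\mathbb R^m$, and suppose that we wish to compute

$$(P)\qquad \inf F=\inf\{F(x):x\in\mathbb R^m\}.$$

A sequence $\{x_k\}$ is *stationary* if $d(0,\partial F(x_k))\to0$. Following Auslender and Crouzeix [1], $F$ is *asymptotic well behaved* (AWB) if $F(x_k)\to\inf F$ along every stationary sequence. This property justifies stopping an algorithm when a subgradient is small. It also yields a Lipschitz type global error bound at every level above $\inf F$ [2, 6, 16].

Li [7] showed that three classes of functions are AWB: separable convex functions, convex polynomials, and maxima of finitely many bounded below convex polynomials. Global error bounds are also available for convex polynomials over polyhedra and for piecewise convex polynomials [8, 14] and, under an asymptotic qualification condition, for convex polynomial systems [10]. Recently Yi, Li and Pong [15] obtained the local Hölder exponent $d^{-\min\{r,m\}}$ for $r$ convex polynomials of degree at most $d$ in $m$ variables. In the negative direction, $x_1^2/x_2$ on $\{x_2>0\}$ is not AWB, and neither is Shironin's maximum of two convex polynomials [7, Examples 3.3 and 4.1].

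The first two classes in [7] have a common form. A separable function is a finite sum of *ridge functions* $g(\langle a,x\rangle)$, and so is every polynomial [11], although in the second case the profiles $g$ need not be convex. Convex sums with nonconvex profiles also arise when a nonconvex penalty is added to a least squares term so that the total stays convex [13]. This suggests asking whether every convex function

$$f(x)=p(x)+\sum_{j=1}^n g_j(\langle a_j,x\rangle)\tag{1.1}$$

is AWB. Here $p$ is a polynomial, the $a_j$ are nonzero and pairwise nonparallel, and the $g_j:\mathbb R\to\mathbb R$ are continuous.

The answer is negative, and the purpose of this paper is to locate the exact growth rates at which it becomes so. Call $g_j(t)$ and $g_j(-t)$, as $t\to+\infty$, the *tails* of $g_j$. For $m\ge2$ we prove the following, where the polynomial may depend on the tail.

| Convex $f$ as in (1.1) | AWB if every tail is | May fail to be AWB if every tail is |
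|---|---|---|
| arbitrary | polynomial $+\,O(t)$ | polynomial $+\,O(\omega(t))$, for any given $\omega$ with $\omega(t)/t\to\infty$ |
| bounded below | polynomial $+\,o(t\log t)$ | polynomial $+\,O(t\log t)$ |
| arbitrary | $o(t^2)$ | $O(t^2)$ |

The positive results are proved in a form that contains all three AWB theorems of [7]. As far as we know, these thresholds have not been identified before.

Our induction on the dimension follows the scheme of [7, Proposition 3.1], and the use of differences to isolate one profile is classical [11]. Our five-term examples start from the Jensen difference of the entropy, whose convexity was studied by Burbea and Rao [4]. The main new ingredients are a Tauberian lemma for ridge sums (Lemma 3.1), a logarithmic averaging argument (Proposition 3.2), and a construction on widely separated scales (Theorem 4.2).

Section 2 collects preliminary facts. Section 3 proves the sufficient conditions, and Section 4 proves that they are sharp. Section 5 derives the error bound results and treats truncated powers.

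## 2 Preliminaries

We write $[\alpha]_+=\max\{\alpha,0\}$, $[F\le\lambda]=\{x:F(x)\le\lambda\}$, and $\Delta_e\varphi(x)=\varphi(x+e)-\varphi(x)$. The closed ball with center $x$ and radius $\epsilon$ is $\overline{\mathbb B}(x,\epsilon)$. For a proper lower semicontinuous convex $F$ and any $x\in\operatorname{dom}F$, the recession function satisfies [2, Section 2.5]

$$F^\infty(v)=\liminf_{t\to\infty,\ v'\to v}\frac{F(tv')}{t}=\lim_{t\to\infty}\frac{F(x+tv)}{t}=\sup_{t>0}\frac{F(x+tv)-F(x)}{t}.\tag{2.1}$$

**Lemma 2.1.** *Let $F$ be proper, lower semicontinuous and convex.*

(1) ([2, Theorem 4.2.2]) *If $F$ is finite everywhere, and $F(x_k)\to\inf F$ for every stationary sequence with $F(x_k)$ bounded above, then $F$ is AWB.*

(2) ([16, Theorem 3.10.10]) *If $F$ is AWB and $\lambda>\inf F$, then there is $\tau>0$ such that*

$$d(x,[F\le\lambda])\le\tau[F(x)-\lambda]_+\quad\text{for all }x\in\mathbb R^m.\tag{2.2}$$

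We say that $\{x_k\}$ *follows the recession cone* of $F$ if $x_k=w_k+d_k$, where $\{w_k\}$ is bounded and $F^\infty(d_k)\le0$.

**Lemma 2.2.** *If a stationary sequence follows the recession cone of $F$, then $F(x_k)\to\inf F$.*

*Proof.* Take $x_k^*\in\partial F(x_k)$ with $x_k^*\to0$. For every $x\in\operatorname{dom}F$,

$$F(x)\ge F(x+d_k)\ge F(x_k)+\langle x_k^*,x-w_k\rangle .$$

Hence $\limsup F(x_k)\le F(x)$. □

**Definition 2.1.** A *ridge sum* is a function with a representation (1.1), subject to the assumptions stated after (1.1). We allow $n=0$. The $g_j$ are its *profiles*. A tail has *polynomial growth* if it is $O(t^N)$ for some $N$. We consider three conditions:

- **(A)** Every tail of polynomial growth is a polynomial plus $O(t)$.
- **(B)** Every tail of polynomial growth is a polynomial plus $o(t\log t)$.
- **(C)** Every tail is $o(t^2)$.

Conditions (A) and (B) place no restriction on tails, such as $e^t$, that do not have polynomial growth.

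Given $v\ne0$, put $J=\{j:\langle a_j,v\rangle\ne0\}$. The three conditions are unaffected if we multiply $a_j$ by a nonzero number and adjust $g_j$ accordingly. Whenever $v$ is fixed, we therefore assume that

$$\langle a_j,v\rangle=1\quad(j\in J).\tag{2.3}$$

**Lemma 2.3.** (1) *Let $a_1,\dots,a_n$ be nonzero and pairwise nonparallel, and fix $j$. There are vectors $e_1,\dots,e_n$ such that every function $R=\sum_i r_i(\langle a_i,\cdot\rangle)$ satisfies*

$$\Delta_{\delta e_1}\cdots\Delta_{\delta e_n}R(x)=\Delta_\delta^nr_j(\langle a_j,x\rangle).\tag{2.4}$$

(2) *Let $g$ be continuous with $g(u)=o(u^2)$ as $|u|\to\infty$. Let $\chi\in C_c^\infty(\mathbb R)$, $\alpha\ne0$ and $t,h\in\mathbb R$. Then*

$$\int\Delta_h^2g(t+\alpha T\tau)\,\chi(\tau)\,d\tau\to0\quad\text{as }T\to\infty.$$

*If $\alpha>0$ and $\chi$ is supported in $(0,\infty)$, the growth assumption is needed only at $+\infty$.*

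*Proof.* For (1), choose the $e_i$ so that $\langle a_j,e_i\rangle=1$ for all $i$ and $\langle a_i,e_i\rangle=0$ for $i\ne j$. For (2), the integral equals

$$\int g(t+\alpha T\tau)\,\Delta^2_{-h/(\alpha T)}\chi(\tau)\,d\tau=o(T^2)\,O(T^{-2}).\qquad\square$$

**Lemma 2.4.** *Let $f$ be a convex ridge sum with $f^\infty(v)<\infty$. Then $g_j$ has polynomial growth at $+\infty$ for every $j\in J$.*

*Proof.* By (2.1), $f(x+tv)=O(t)$ for each $x$. Applying (2.4) to $f-p$, with $\delta=1$ and $x=tv$, shows that $\Delta_1^ng_j$ has polynomial growth at $+\infty$. Since $g_j$ is locally bounded, summing $n$ times gives the result. □

## 3 Asymptotic well behaved ridge sums

### 3.1 General case

A continuous function $r$ on a right half-line is called *flat* if $r(t+h)-r(t)\to0$ as $t\to+\infty$, uniformly for $h$ in bounded sets. A flat function is $o(t)$. Our first lemma shows that convexity of a sum in a single direction forces each profile of linear growth to have an asymptotic slope.

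**Lemma 3.1.** *Let $a_1,\dots,a_n$ be distinct vectors with $\langle a_j,v\rangle=1$. Let $r_j:\mathbb R\to\mathbb R$ be continuous, with $r_j(t)=O(t)$ as $t\to+\infty$. Suppose that $\sum_jr_j(\langle a_j,\cdot\rangle)$ is convex on every line parallel to $v$. Then there are numbers $\lambda_j$ such that each $r_j(t)-\lambda_jt$ is flat.*

*Proof.* Fix $h>0$, and put $\gamma_j=\Delta_hr_j$ and $\Gamma_j(t)=\int_0^t\gamma_j$. Since $\Gamma_j(t)=\int_t^{t+h}r_j-\int_0^hr_j$, the function $\mu_j(t)=\Gamma_j(t)/t$ is bounded on $(0,\infty)$. We first show that $\gamma_j$ has a finite limit at $+\infty$.

*Step 1.* Write $t_j=\langle a_j,x\rangle$, and let $\Omega$ be the open cone on which all the $t_j$ are positive. For $x\in\Omega$ and $T\ge0$, define

$$U(T,x)=\sum_j\frac{\gamma_j(Tt_j)}{t_j}.$$

By hypothesis, $s\mapsto\sum_j\gamma_j(\langle a_j,y\rangle+s)$ is nondecreasing for every $y$. If the $\gamma_j$ are smooth, it follows that

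$$\partial_TU(T,x)=\sum_j\gamma_j'(\langle a_j,Tx\rangle)\ge0.$$

Convolving all the $\gamma_j$ with a common mollifier and passing to the limit, we see that $U$ is nondecreasing in $T$ in general. Its means

$$\frac1T\int_0^TU(\tau,x)\,d\tau=\sum_j\frac{\mu_j(Tt_j)}{t_j}$$

are bounded in $T$. So $U(T,x)$ and its means have a common finite limit $U_\infty(x)$.

Choose $T_k\to\infty$ such that, for every $j$, the averages

$$\frac1{\log T_k}\int_1^{T_k}\mu_j(T)\,\frac{dT}{T}$$

converge, say to $c_j$. Replacing $\mu_j(T)$ by $\mu_j(Tt_j)$ changes the integral by $O(1)$. Hence $U_\infty(x)=\sum_jc_j/t_j$.

Subtract $c_j$ from $\gamma_j$, and adjust $\Gamma_j$, $\mu_j$ and $U$ accordingly. By Dini's theorem, we now have $U(T,\cdot)\to0$ locally uniformly on $\Omega$.

*Step 2.* Fix $j$ and put $u_T(t)=\gamma_j(Tt)/t$ for $t>0$. Apply (2.4) to $U(T,\cdot)$ at $x=tv$. Since $v\in\Omega$, there is $\epsilon>0$ such that

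$$\Delta_\delta^nu_T(t)\to0\quad(T\to\infty),\tag{3.1}$$

uniformly for $t$ in compact subsets of $(0,\infty)$ and $0\le\delta\le\epsilon t$.

Take $t=1$, and integrate in $\delta$ against a smooth function of integral one with compact support in $(0,\epsilon)$. Solving for the term $u_T(1)=\gamma_j(T)$ gives

$$\gamma_j(T)=\int\gamma_j(Tt)\varphi(t)\,dt+o(1),\tag{3.2}$$

where $\varphi\in C_c^\infty(0,\infty)$ does not depend on $T$. Integration by parts turns this integral into $-\int\mu_j(Tt)\,t\varphi'(t)\,dt$. Thus $\gamma_j$ is bounded on $[0,\infty)$.

Let $\gamma$ be any weak\* limit point of $\gamma_j(T\,\cdot)$ in $L^\infty(0,\infty)$ as $T\to\infty$. By (3.1), the $n$-th distributional derivative of $\gamma(t)/t$ vanishes. So $\gamma(t)/t$ is a polynomial which is $O(1/t)$, and hence $\gamma=0$. Now (3.2) gives $\gamma_j(T)\to0$.

*Step 3.* We have shown that $\Delta_hr_j(t)$ has a finite limit $c_j(h)$ for each $h>0$. By summation, $r_j(t)/t\to c_j(h)/h$. Therefore $c_j(h)=\lambda_jh$, with $\lambda_j$ independent of $h$.

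The uniform convergence theorem [3, Theorem 1.2.1], in additive form, states that if $r$ is measurable and $r(t+h)-r(t)\to0$ for each $h$, then the convergence is uniform for bounded $h$. Applying it to $r_j(t)-\lambda_jt$ completes the proof. □

**Lemma 3.2.** *Let $f$ be a convex ridge sum satisfying* (A) *or* (C)*, and let $f^\infty(v)<\infty$. Then*

$$f(x)=\bar f(x)+\sum_{j\in J}r_j(\langle a_j,x\rangle),\qquad \bar f(x)=P(x)+\sum_{j\notin J}g_j(\langle a_j,x\rangle),\tag{3.3}$$

*where $P$ is a polynomial, the $r_j$ are flat, $\bar f$ is convex, and $\bar f(x+sv)=\bar f(x)+sf^\infty(v)$ for all $x$ and $s$.*

*Proof.* We first show that for $j\in J$ we can write $g_j=P_j+r_j$, with $P_j$ a polynomial and $r_j(t)=O(t)$ at $+\infty$. Under (A), this follows from Lemma 2.4.

Under (C), we have $p(x+sv)=o(s^2)$ as $s\to+\infty$, so $p$ is affine on lines parallel to $v$. Convexity of $f$ then gives

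$$\sum_{i\in J}\Delta_h^2g_i(\langle a_i,x\rangle)\ge0\quad\text{for all }x,h.$$

Fix $j\in J$, and choose $e\perp a_j$ with $\langle a_i,e\rangle\ne0$ for $i\ne j$. Put $x=tv+T\tau e$, and integrate in $\tau$ against a smooth compactly supported probability density. Letting $T\to\infty$, Lemma 2.3(2) yields $\Delta_h^2g_j(t)\ge0$. Thus each $g_j$, $j\in J$, is convex and has an affine minorant. Since $\sum_{j\in J}g_j(s)=f(sv)-p(sv)+O(1)=O(s)$, each of them is $O(s)$. So we may take $P_j=0$.

In both cases, (3.3) holds with $P=p+\sum_{j\in J}P_j(\langle a_j,\cdot\rangle)$. Since $P(x+sv)=O(s)$, the polynomial $P$ is affine on lines parallel to $v$. Lemma 3.1 therefore applies to the $r_j$. After moving $\lambda_jt$ from $r_j$ to $P_j$, all the $r_j$ are flat.

By (2.1), the slope of the affine function $s\mapsto\bar f(x+sv)$ is now $f^\infty(v)$. Finally,

$$f(x+sv)-f(sv)\to\bar f(x)-\bar f(0)\quad(s\to+\infty),$$

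so $\bar f$ is convex. □

**Theorem 3.1.** *Let $f$ be a convex ridge sum satisfying* (A) *or* (C)*. Let $\psi_1,\dots,\psi_L$ be proper lower semicontinuous convex functions on $\mathbb R$, where $L\ge0$, and let $b_1,\dots,b_L\in\mathbb R^m$. If*

$$F(x)=f(x)+\sum_{l=1}^L\psi_l(\langle b_l,x\rangle)$$

*is proper, then $F$ is AWB.*

*Proof.* Call $\{x_k\}\subset\operatorname{dom}F$ *almost stationary* if

$$\epsilon_k:=F(x_k)-\inf_{\overline{\mathbb B}(x_k,1)}F\to0.$$

Every subsequence of a stationary sequence is almost stationary. By Lemma 2.2, it suffices to show that each almost stationary sequence has a subsequence following the recession cone of $F$. We use induction on $m$, the case $m=0$ being trivial.

If the sequence is bounded, take $d_k=0$. Otherwise we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$. By convexity,

$$F(x_k)\le F(x)+\epsilon_k\|x-x_k\|\quad\text{whenever }\|x-x_k\|\ge1.$$

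Hence $F^\infty(v)\le0$. Also $-\epsilon_k\le F(x_k+v)-F(x_k)\le F^\infty(v)$, so $F^\infty(v)=0$.

It follows that $f^\infty(v)$ and all the $\psi_l^\infty(\langle b_l,v\rangle)$ are finite. If $\langle b_l,v\rangle\ne0$, rescale so that it equals $1$. Then $\psi_l$ is finite on a right half-line, and its slope increases to $\psi_l^\infty(1)$. So $\psi_l(t)-\psi_l^\infty(1)t$ is flat.

Together with Lemma 3.2, this gives flat functions $r_i$ and vectors $c_i$, with $\langle c_i,v\rangle=1$, such that

$$F(x)=\bar F(x)+\sum_ir_i(\langle c_i,x\rangle)\tag{3.4}$$

whenever all the $\langle c_i,x\rangle$ are large. Here $\bar F$ is the sum of $\bar f$, a linear function, and the terms $\psi_l$ with $b_l\perp v$. It is invariant under translation along $v$, because $F^\infty(v)=0$. Its restriction to $v^\perp$ satisfies the hypotheses of the theorem.

Since $\langle c_i,x_k\rangle\to+\infty$, the oscillation of the last sum in (3.4) on $\overline{\mathbb B}(x_k,1)$ tends to zero. So the projections of the $x_k$ onto $v^\perp$ are almost stationary for $\bar F|_{v^\perp}$. By induction and translation invariance, a subsequence has the form $x_k=w_k+d_k$, with $\{w_k\}$ bounded and $\bar F^\infty(d_k)\le0$.

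For large $k$, all the $\langle c_i,d_k\rangle$ are positive. Then (3.4) gives $F(x_k+sd_k)\le\bar F(x_k)+o(s)$ as $s\to+\infty$. Thus $F^\infty(d_k)\le0$, as required. □

**Remark 3.1.** Theorems 3.1 and 3.2 of [7] are special cases. Polyhedral constraints are covered by taking the $\psi_l$ to be indicator functions of half-lines.

### 3.2 Maximum of bounded below ridge sums case

For functions that are bounded below, larger remainders are allowed. The individual remainders need no longer be flat, so we use a different argument.

**Proposition 3.2.** *Let $f$ be a bounded below convex ridge sum satisfying* (B)*, and let $v\ne0$ satisfy $f^\infty(v)\le0$. Put $\bar f(x)=\lim_{s\to+\infty}f(x+sv)$. Then:*

(1) *$\bar f$ is invariant under translation along $v$, and $\inf f\le\bar f\le f$. Its restriction to $v^\perp$ is a convex ridge sum satisfying* (B).

(2) *If $\bar f^\infty(d)\le0$ and $\langle a_j,d\rangle>0$ for all $j\in J$, then $f^\infty(d)\le0$.*

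*Proof.* The function $s\mapsto f(x+sv)$ is nonincreasing and bounded below. So $\bar f$ is finite, convex and invariant along $v$, and $\inf f\le\bar f\le f$.

By Lemma 2.4, for $j\in J$ we have $g_j=P_j+r_j$, with $P_j$ a polynomial and $r_j(t)=o(t\log t)$ at $+\infty$. Put

$$P=p+\sum_{j\in J}P_j(\langle a_j,\cdot\rangle),\qquad R_0=\sum_{j\in J}r_j(\langle a_j,\cdot\rangle),\qquad \ell=\bar f-P-\sum_{j\notin J}g_j(\langle a_j,\cdot\rangle).$$

Since $P(x+sv)=o(s^2)$, we have $P(x+sv)=P(x)+sQ(x)$ for some polynomial $Q$. Consequently

$$sQ(x)+R_0(x+sv)\to\ell(x)\quad(s\to+\infty).$$

Apply $\Delta_e^2$ in $x$, put $s=T\tau$, and integrate against a smooth probability density $\chi(\tau)$ with compact support in $(1,2)$. By Lemma 2.3(2),

$$T\,\Delta_e^2Q(x)\int\tau\chi(\tau)\,d\tau\to\Delta_e^2\ell(x).$$

This forces $\Delta_e^2Q(x)=\Delta_e^2\ell(x)=0$ for all $x$ and $e$. As $\ell$ is continuous, it is affine. This proves (1).

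For (2), let $R=f-\bar f=R_0-\ell$. Then $R\ge0$ and $R(sv)\to0$ as $s\to+\infty$. On the cone $\Omega=\{x:\langle a_j,x\rangle>0,\ j\in J\}$, define

$$M_T(x)=\frac1{\log T}\int_1^T\frac{R(\tau x)}{\tau^2}\,d\tau\ge0.$$

For fixed $t>0$, the bound $r_j(u)=o(u\log u)$ gives

$$\int_1^T\frac{r_j(\tau t)}{\tau^2}\,d\tau=t\int_t^{Tt}\frac{r_j(u)}{u^2}\,du=t\int_1^T\frac{r_j(u)}{u^2}\,du+o(\log T).$$

Hence there are vectors $y_T$ such that $M_T(x)=\langle y_T,x\rangle+o(1)$ for each $x\in\Omega$. Clearly $M_T(v)\to0$.

Given $d\in\Omega$, choose $c>0$ with $cv-d\in\Omega$. Then

$$0\le M_T(d)\le M_T(d)+M_T(cv-d)=cM_T(v)+o(1)\to0.$$

Thus $\liminf_{\tau\to\infty}R(\tau d)/\tau=0$. By (2.1), $f^\infty(d)=\bar f^\infty(d)\le0$. □

**Theorem 3.3.** *Let $f_1,\dots,f_r$ be bounded below convex ridge sums satisfying* (B)*. Then $F=\max_if_i$ is AWB.*

*Proof.* By Lemmas 2.1(1) and 2.2, it suffices to show that each sequence with $F(x_k)$ bounded above has a subsequence following the recession cone of $F$. We again use induction on $m$, and we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$.

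By (2.1), $f_i^\infty(v)\le0$ for all $i$. Let $\bar f_i$ be as in Proposition 3.2, and put $\bar F=\max_i\bar f_i\le F$. Apply the induction hypothesis to $\bar F|_{v^\perp}$ and the projections of the $x_k$. Along a subsequence, we obtain $x_k=w_k+d_k$, with $\{w_k\}$ bounded and $\bar f_i^\infty(d_k)\le0$ for all $i$.

Since $d_k/\|d_k\|\to v$, Proposition 3.2(2) gives $f_i^\infty(d_k)\le0$ for all $i$ and all large $k$. Hence $F^\infty(d_k)\le0$. □

When all the $f_i$ are polynomials, this is [7, Theorem 3.3].

## 4 Sharpness of the growth conditions

In this section $x=(s,z)\in\mathbb R^2$. The examples extend to $\mathbb R^m$, $m\ge2$, by ignoring the other variables. In one variable there are none, by [7, Lemma 3.2].

Put $K=\{|z|\le s\}$ and $K_+=\{0<2z<s\}$. We work with functions of the form

$$u_1(s+z)+u_2(s-z)+u_3(z)-u_0(s),\tag{4.1}$$

where the $u_i$ are convex $C^1$ functions with $u_i(0)=u_i'(0)=0$, and $u_0=0$ on $(-\infty,0]$. The next lemma passes from convexity on $K$ to convexity on the plane, without changing the function on $K_+$.

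**Lemma 4.1.** *Let $F$ be a linear function plus a function of the form* (4.1) *in which each $u_i'$ is $1$-Lipschitz. Suppose that $F$ is convex on $K$, and let*

$$W(s,z)=3\left([-s-z]_+^2+[-z]_+^2+[z-s]_+^2+[2z-s]_+^2\right).$$

*Then $F+W$ is a convex ridge sum on $\mathbb R^2$ with five directions and a Lipschitz gradient. It agrees with $F$ on $K_+$.*

*Proof.* Only convexity needs proof. As the gradient is Lipschitz, it suffices to check that the Hessian is positive semidefinite almost everywhere. This is clear in the interior of $K$. It is also clear for $s<0$, where $u_0$ vanishes.

Elsewhere, the second derivative of $F$ in a direction $(\sigma,\zeta)$ is at least $-\sigma^2$. For $z>s>0$, that of $W$ is

$$6\left[(\zeta-\sigma)^2+(2\zeta-\sigma)^2\right]\ge\tfrac65\sigma^2,$$

because $\sigma=(2\zeta-\sigma)-2(\zeta-\sigma)$. For $z<-s<0$, it is $6[(\sigma+\zeta)^2+\zeta^2]\ge3\sigma^2$. □

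All our examples have a sequence satisfying

$$\nabla f(x_k)\to0\quad\text{and}\quad f(x_k)\to+\infty.\tag{4.2}$$

In particular, they are not AWB.

### 4.1 The thresholds $t\log t$ and $t^2$

**Theorem 4.1.** *There is a convex ridge sum $f$ on $\mathbb R^2$, with five directions, a Lipschitz gradient and $\min f=0$, which satisfies* (4.2)*. Each of its tails is a polynomial of degree at most two plus $O(t\log t)$. Hence $o$ cannot be replaced by $O$ in* (B) *or in* (C).

*Proof.* Let $\Phi(t)=(1+t)\log(1+t)-t$ for $t\ge0$, and $\Phi(t)=0$ for $t\le0$. Put

$$F(s,z)=\tfrac12\Phi(s+z)+\tfrac12\Phi(s-z)-\Phi(s).$$

Since $\Phi$ is convex, $F\ge0$. The function $F$ is convex on $K$, since there the Cauchy–Schwarz inequality gives

$$\frac{\sigma^2}{1+s}\le\frac{(\sigma+\zeta)^2}{2(1+s+z)}+\frac{(\sigma-\zeta)^2}{2(1+s-z)}.$$

By Lemma 4.1, $f=F+W$ is convex. Also $f\ge0=f(0)$. On $K_+$, with $u=z/(1+s)$, we have

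$$\nabla f=\Big(\tfrac12\log(1-u^2),\ \tfrac12\log\tfrac{1+u}{1-u}\Big),\qquad f\ge\frac{z^2}{2(1+s+z)}.$$

So $x_k=(k,k^{2/3})$ satisfies (4.2). □

### 4.2 The threshold $t$

We now show that no superlinear remainder is admissible in (A). By Theorem 3.3, an example with remainders $o(t\log t)$ must be unbounded below.

We add up blocks on widely separated scales. Each block has Lipschitz profiles and produces one point with a large value and a small gradient. It also leaves behind a positive slope in the variable $z$. The next block cancels this slope at an arbitrarily small cost in the variable $s$.

Define

$$G(t)=t\log t-(1+t)\log(1+t)\quad(t>0),\qquad V(z)=\int_0^z\arctan u\,du,$$

$$B(s,z)=\tfrac12G(s+z)+\tfrac12G(s-z)-G(s)+V(z)\qquad(|z|<s).$$

**Lemma 4.2.** *The function $B$ is convex on $\{|z|<s\}$.*

*Proof.* We have $G''=1/\rho$, where $\rho(t)=t(1+t)$. The second derivative of $B$ in the direction $(\sigma,\zeta)$ is $E-\sigma^2/\rho(s)$, where

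$$E=\frac{(\sigma+\zeta)^2}{2\rho(s+z)}+\frac{(\sigma-\zeta)^2}{2\rho(s-z)}+\frac{\zeta^2}{1+z^2}.$$

Put $r=z/(1+s)$. Since

$$\sigma=\tfrac{1-r}2(\sigma+\zeta)+\tfrac{1+r}2(\sigma-\zeta)+r\zeta,$$

the Cauchy–Schwarz inequality gives $\sigma^2\le\Lambda E$, where

$$\Lambda=\tfrac12(1-r)^2\rho(s+z)+\tfrac12(1+r)^2\rho(s-z)+r^2(1+z^2).$$

Using $\rho(s\pm z)=\rho(s)+z^2\pm z(1+2s)$, we find

$$\Lambda=\rho(s)-r^2(3s+2s^2-2z^2)\le\rho(s).\qquad\square$$

**Lemma 4.3.** *Let $D,\delta>0$. There are a function $A$ of the form* (4.1)*, numbers $\beta\in(-\delta,\delta)$ and $D'>0$, and a point $\xi\in K_+$ such that, with $\ell(s,z)=\beta s+Dz$:*

(1) *$A$ is convex on $K$, and the derivatives of its profiles are bounded and Lipschitz;*

(2) *$\nabla(A+\ell)(tx)\to(0,D')$ as $t\to\infty$, for each $x\in K_+$;*

(3) *$(A+\ell)(\xi)>0$ and $\|\nabla(A+\ell)(\xi)\|<\delta$.*

*Proof.* For $0<\eta<1$ and $\epsilon>0$, let $w=(\epsilon,\epsilon\eta)$. Note that $G'(t)=\log\frac t{1+t}$. As $\epsilon\to0$,

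$$B(w)\to0,\qquad\nabla B(w)\to(b_1,b_2):=\Big(\tfrac12\log(1-\eta^2),\ \tfrac12\log\tfrac{1+\eta}{1-\eta}\Big).$$

We choose $\eta$, $\xi$ and $\epsilon$ in this order.

Since $b_1/b_2\to0$ as $\eta\to0$, we can fix $\eta$ with $D|b_1|/b_2<\delta$. Since $\nabla B(1,0)=0$, we can fix $\xi=(1,\xi_2)\in K_+$ with $(D/b_2)\|\nabla B(\xi)\|<\delta$. Note that $B(\xi)\ge V(\xi_2)>0$.

Put $L=D/\partial_zB(w)$ and $\beta=L\,\partial_sB(w)$. For $\epsilon$ small enough,

$$L>0,\qquad|\beta|<\delta,\qquad L\|\nabla B(w+\xi)\|<\delta,\qquad B(w+\xi)>B(w).\tag{4.3}$$

For $c>0$, define $G_c(t)=G(c+t)-G(c)-G'(c)t$ for $t\ge0$, and $G_c(t)=0$ for $t\le0$. Define $V_c(t)=V(c+t)-V(c)-V'(c)t$ for all $t$. These functions are convex, with bounded Lipschitz derivatives. Let

$$A(s,z)=L\left[\tfrac12G_{\epsilon(1+\eta)}(s+z)+\tfrac12G_{\epsilon(1-\eta)}(s-z)+V_{\epsilon\eta}(z)-G_\epsilon(s)\right].$$

Since $\ell(x)=L\langle\nabla B(w),x\rangle$, we have

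$$(A+\ell)(x)=L\,[B(w+x)-B(w)]\quad\text{for }x\in K.$$

Now (1) follows from Lemma 4.2, and (3) follows from (4.3). As $G'(t)\to0$ at infinity, (2) holds with $D'=L\pi/2$. □

**Theorem 4.2.** *Let $\omega:[1,\infty)\to(0,\infty)$ satisfy $\omega(t)/t\to\infty$. There is a convex ridge sum $f$ on $\mathbb R^2$, with five directions and a Lipschitz gradient, which satisfies* (4.2)*. Each of its tails is a polynomial of degree at most two plus $O(\omega(t))$.*

*Proof.* For $t\ge0$, put

$$\theta(t)=\max\Big\{1,\ \inf_{u\ge\max\{t,1\}}\frac{\omega(u)}u\Big\}.$$

Then $\theta$ is nondecreasing, $\theta(t)\to\infty$, and $t\theta(t)\le\omega(t)$ for large $t$.

Starting from $F_0(s,z)=z$ and $D_0=1$, we construct functions $F_k$, numbers $D_k>0$ and points $x_k\in K_+$ such that

$$\nabla F_k(tx)\to(0,D_k)\quad\text{as }t\to\infty,\text{ for each }x\in K_+.\tag{4.4}$$

Suppose that this has been done up to $k-1$. Let

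$$M=\max\{1,\|x_1\|,\dots,\|x_{k-1}\|\},\qquad\delta=2^{-k}/M.$$

Apply Lemma 4.3 with this $\delta$ and with $D=D_{k-1}$. For a number $T>0$ to be chosen, put

$$F_k(x)=F_{k-1}(x)+\beta s+TA(x/T),\qquad D_k=D',\qquad x_k=T\xi.$$

By Lemma 4.3(2), condition (4.4) holds for every choice of $T$. We claim that the following hold when $T$ is large.

(a) $F_k(x_k)>k$ and $\|\nabla F_k(x_k)\|<2^{-k}$.

(b) $|F_k-F_{k-1}|$ and $\|\nabla F_k-\nabla F_{k-1}\|$ are at most $2^{1-k}$ on $\overline{\mathbb B}(0,M)$.

(c) For each profile $u$ of $A$, the derivative of $Tu(t/T)$ is $2^{-k}$-Lipschitz, and its absolute value is at most $2^{-k}\theta(|t|)$.

For (a), the induction hypothesis gives $\nabla F_{k-1}(T\xi)\to(0,D_{k-1})$, and hence $F_{k-1}(T\xi)/T\to D_{k-1}\xi_2$. Therefore, as $T\to\infty$,

$$F_k(x_k)/T\to(A+\ell)(\xi),\qquad\nabla F_k(x_k)\to\nabla(A+\ell)(\xi),$$

and Lemma 4.3(3) applies.

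For (b), recall that $\nabla A(0)=0$ and $|\beta|<\delta$. So for large $T$, the gradient of $F_k-F_{k-1}$ has norm at most $2\delta$ on the ball. Moreover, $F_k-F_{k-1}$ vanishes at the origin.

For (c), there is $C$ independent of $T$ such that $u'(t/T)$ is $(C/T)$-Lipschitz and $|u'(t/T)|\le C\min\{1,|t|/T\}$. Choose $t_0\ge1$ with $\theta(t_0)\ge2^kC$. Any $T\ge2^kCt_0$ then works. This proves the claim, and we fix such a $T$.

The numbers $\beta$ from the successive steps are summable. By (c), the series of profiles and of their derivatives converge locally uniformly. So $F_k\to F$ in $C^1$ on bounded sets, where $F$ is a linear function plus a function of the form (4.1). Its profiles have $1$-Lipschitz derivatives and satisfy

$$|u_i(t)|\le|t|\,\theta(|t|)=O(\omega(|t|)).$$

Each $F_k$ is convex on $K$, and hence so is $F$. By Lemma 4.1, $f=F+W$ is a convex ridge sum with the required tails. Finally, (a) and (b) give

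$$f(x_k)\ge k-1,\qquad\|\nabla f(x_k)\|\le3\cdot2^{-k}.\qquad\square$$

**Remark 4.1.** In both examples only the profile $-u_0$ is nonconvex, and $s^2/2-u_0(s)$ is convex. So each example is the polynomial $-s^2/2$ plus five convex ridge functions. In Theorem 3.1, convexity of $f$ therefore cannot be weakened to convexity of $F$.

## 5 Application: global error bound results

### 5.1 Lipschitz type global error bounds

**Theorem 5.1.** (1) *Let $F$ be as in Theorem 3.1 or Theorem 3.3. Then the error bound* (2.2) *holds for every $\lambda>\inf F$.*

(2) *Let $f$ be a differentiable convex function satisfying* (4.2)*, such as those of Theorems 4.1 and 4.2. If $[f\le\lambda]\ne\emptyset$ and $\epsilon>0$, then*

$$\sup\{d(x,[f\le\lambda]):f(x)\le\lambda+\epsilon\}=+\infty.$$

*In particular, $f-\lambda$ has no Lipschitz or Hölder type global error bound.*

*Proof.* Part (1) follows from Lemma 2.1(2).

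For (2), let $\bar x_k$ be the projection of $x_k$ onto $S=[f\le\lambda]$. For large $k$, the gradient inequality gives

$$d(x_k,S)\ge\frac{f(x_k)-\lambda}{\|\nabla f(x_k)\|}.\tag{5.1}$$

Put $\alpha_k=\epsilon/(f(x_k)-\lambda)\in(0,1)$ and $y_k=\bar x_k+\alpha_k(x_k-\bar x_k)$. Then $f(y_k)\le\lambda+\epsilon$, while

$$d(y_k,S)=\alpha_k\,d(x_k,S)\ge\epsilon/\|\nabla f(x_k)\|\to\infty.\qquad\square$$

### 5.2 Truncated powers case

For real $q\ge1$, let $\mathcal N_q(\mathbb R^m)$ be the set of finite sums

$$\sum_jc_j[\langle a_j,x\rangle+b_j]_+^q,\qquad a_j\in\mathbb R^m,\quad b_j,c_j\in\mathbb R.$$

These are the networks with one hidden layer and activation $[t]_+^q$. For integer $q$ the class contains all polynomials of degree at most $q$, so it allows the degree in [7] to vary continuously.

In the next theorem, the error bounds for $q=1$ and $q=2$ go back to [5] and [9]. The other integer cases are close to the results of [8] on piecewise convex polynomials.

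**Theorem 5.2.** *Let $m\ge2$ and $q\ge1$. The following are equivalent.*

(1) *Either $q\le2$ or $q$ is an integer.*

(2) *Every convex $f\in\mathcal N_q(\mathbb R^m)$ is AWB.*

(3) *Every convex $f\in\mathcal N_q(\mathbb R^m)$ satisfies* (2.2) *for each $\lambda>\inf f$.*

*If* (1) *fails, then for each $\kappa\in[0,1)$ there is a convex $f\in\mathcal N_q(\mathbb R^2)$ with $\min f=0$ such that, for all $\lambda\ge0$ and $\tau>0$, the inequality*

$$d(x,[f\le\lambda])\le\tau(1+\|x\|)^\kappa[f(x)-\lambda]_+\tag{5.2}$$

*fails at some $x$.*

*Proof.* After grouping parallel directions, a member of $\mathcal N_q$ satisfies (A) if $q$ is an integer, and (C) if $q<2$. So (1)⇒(2) by Theorem 3.1, and (2)⇒(3) by Lemma 2.1(2). It remains to prove the last assertion, whose case $\kappa=0$ gives (3)⇒(1).

Let $q>2$ be a noninteger. Choose an even integer $N>q$ with $1-q/N>\kappa$, and define

$$F(s,z)=\frac1{q(q-1)\cdots(q-N+1)}\sum_{j=0}^N(-1)^{N-j}\binom Nj[s+jz]_+^q.$$

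The denominator is nonzero because $q$ is not an integer. The function $F$ is $C^2$ because $q>2$, and it is positively homogeneous of degree $q$.

For $|z|<s/N$, the binomial series gives $F=s^q\Psi(u)$, where $u=z/s$ and $\Psi(u)=u^N+O(u^{N+1})$ is analytic. On this sector, $\partial_z^2F=s^{q-2}\Psi''(u)$ and

$$\begin{aligned}\det\nabla^2F&=(q-1)s^{2q-4}\left[q\Psi\Psi''-(q-1)(\Psi')^2\right]\\&=(q-1)s^{2q-4}u^{2N-2}\left[N(N-q)+O(u)\right].\end{aligned}$$

Both are positive for small $u\ne0$. By continuity, there is $\epsilon>0$ such that $\nabla^2F$ is positive semidefinite on $\{|z|\le3\epsilon s\}$. Put

$$W_q(s,z)=\sum_{i=1}^2\left([z-i\epsilon s]_+^q+[-z-i\epsilon s]_+^q\right).$$

This convex function vanishes on $\{|z|\le\epsilon s\}$. At each point of the compact set $\{s^2+z^2=1,\ |z|\ge3\epsilon s\}$, both $|z|-\epsilon s$ and $|z|-2\epsilon s$ are positive. So two terms with nonparallel directions are active there, and $\nabla^2W_q$ is positive definite.

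By compactness and homogeneity, $f=F+cW_q$ is convex for large $c$. Since $f(0)=0$ and $\nabla f(0)=0$, we have $\min f=0$.

Take $x_k=(k,k^{1-\gamma})$ with $0<\gamma<q/N$. Then

$$f(x_k)\sim k^{q-\gamma N}\to\infty,\qquad\|\nabla f(x_k)\|=O(k^{-\nu}),\qquad\nu=\gamma(N-1)-q+1.$$

As $\gamma\uparrow q/N$, we have $\nu\to1-q/N$, so we can arrange that $\nu>\kappa$. Since $\|x_k\|\sim k$, inequality (5.1) shows that (5.2) fails at $x_k$ for large $k$. □

**Remark 5.1.** Robinson [12] showed that (5.2) holds with $\kappa=1$ and some $\tau$ for every finite convex function and every $\lambda>\inf f$. For noninteger $q>2$, no smaller power therefore works for all convex members of $\mathcal N_q$.

**Remark 5.2.** In the example above, $f(1,z)\sim z^N$ as $z\to0$, and near $(1,0)$ the set $[f\le0]$ coincides with the line $z=0$. So any local Hölder exponent at $(1,0)$ is at most $1/N$. Since $N$ can be arbitrarily large, for noninteger $q>2$ there is no exponent depending only on $q$ and $m\ge2$. This is in contrast with [7, Theorem 4.2].

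## 6 Conclusions and remarks

The AWB theorems of [7] extend to convex ridge sums with nonconvex profiles, up to three sharp growth thresholds. Tails may differ from polynomials by $O(t)$ in general, and by $o(t\log t)$ when the function is bounded below. A single polynomial may be perturbed by ridge functions of size $o(t^2)$, provided that the sum is convex. Beyond each threshold there is an example in the plane for which global error bounds fail at every nonempty level.

Two questions remain. We do not know whether four directions suffice for the examples of Section 4. Also, our positive error bound results assume the Slater condition $\lambda>\inf F$. It would be of interest to find Hölder type global error bounds at the level $\lambda=\min F$ for semialgebraic profiles satisfying (B).
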